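\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage{bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Acl}{\mat{A}_{\mathrm{cl}}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bfseries Transferring Local Koopman Stability Certificates\\ with One Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Koopman controller is designed on a linear latent model and then applied to a nonlinear plant. Abuduweili and Liu
showed that a stable latent loop gives a locally exponentially stable plant loop if the Jacobian of the closed-loop
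prediction error has norm below the complex stability radius of the latent loop. They assume a lifting that retains the
state, differentiability at the target, and inactive input limits near it. Their proof invokes subharmonicity of the
resolvent norm, the maximum principle, and Lyapunov's indirect method. We prove the same theorem, with the same margin,
without any of these. A classical small-gain estimate, applied to the encoded trajectory, shows both that the state stays
near the target and that it decays geometrically. The estimate needs two facts: distinct powers of a complex variable are
orthogonal on the unit circle, and the powers of a Schur matrix tend to zero. Given a proportional error bound below the
margin on a ball where the input limits are inactive, the proof also yields an explicit decay rate and set of convergent
initial states, with no differentiability assumption.
\end{abstract}

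\noindent\textbf{Keywords:} Koopman operator, stability certificates, small-gain theorem

\section{Introduction}\label{sec:intro}

Koopman control replaces a nonlinear plant by a linear model of lifted features and designs the feedback on that
model~\citep{korda2018}. The design makes the latent closed-loop matrix $\Acl$ Schur, meaning that its spectral radius is
below one. The plant does not follow the model exactly, so this certificate alone does not establish its stability.

\citet[Theorem~2]{abuduweili2026} give a condition under which it does. Suppose that the lifting retains the state, that
the plant and lifting are differentiable at the target, and that the input limits are inactive nearby. Let $\Ecal$ be the
target Jacobian of the closed-loop prediction error. If $\Acl$ is Schur and
$\|\Ecal\|<\min_{|s|=1}\sigma_{\min}(s\mat{I}-\Acl)$, then the target is locally exponentially stable. Their proof has two
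analytic stages. The first uses subharmonic functions to extend the singular-value bound from the unit circle to its
exterior, which locates the eigenvalues of the plant's closed-loop Jacobian. The second uses Lyapunov's indirect method
to pass from those eigenvalues to nonlinear trajectories.

Do we need to locate the eigenvalues at all? We do not. Averaging the singular-value bound over the unit circle gives an
inequality for every finite sequence of latent states (Lemma~\ref{lem:energy}). The encoded trajectory of the nonlinear
plant is such a sequence. For that trajectory, the inequality says that each step uses up a fixed fraction of the
remaining sum of squares (Proposition~\ref{prop:decay}). This proves the stability claims of the theorem
(Theorem~\ref{thm:transfer}) and replaces both analytic stages by one computation.

The theorem is due to Abuduweili and Liu, and the technique comes from classical absolute stability theory. The
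contribution of this note is to put the two together in a complete proof of about one page. It uses no complex analysis,
no continuity of eigenvalues, no Lyapunov or Riccati equation, and no nonlinear stability theorem.

\section{Related Work}\label{sec:related}

\paragraph{Stability guarantees for Koopman control.}
The closest work is \citet{abuduweili2026}, which contains the only written proof of Theorem~\ref{thm:transfer} that we
know. We keep its one-line eigenvector computation for the spectral claims and replace its stability argument.
\citet[Theorem~2]{shang2026} earlier proved local exponential stability of Koopman LQR for a lifting that is Lipschitz at
the origin and a sufficiently small proportional prediction error. They also work with the encoded trajectory, and they
use the Riccati value function as a Lyapunov function. For state-retaining liftings, Proposition~\ref{prop:decay} shows
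that the complex stability radius is an admissible threshold in their theorem. \citet{strasser2026} review robust designs
based on error bounds, and \citet{kurkcu2026} analyze a continuous-time lifted loop through the bounded-real lemma.

\paragraph{Small gain and stability radii.}
Switching a nonlinearity off at a finite time and applying Parseval's identity goes back to \citet{popov1961}. It is
standard in proofs of the circle criterion and in small-gain analysis~\citep{zames1966,desoer1975}; see
\citet{jayawardhana2011} for a survey of absolute stability. Lemma~\ref{lem:energy} is the usual $\ell^2$-gain bound for
a stable linear system, and Proposition~\ref{prop:decay} is a local small-gain statement. Deducing exponential decay from
square summability is the idea of \citet{datko1970}, treated in discrete time by \citet{zabczyk1974}. Stability radii and
their Riccati equations are developed by \citet{hinrichsen1986} and \citet{hinrichsen1991}. We borrow these ideas, but our
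proofs do not invoke any result from these works.

\section{Background and Problem Setup}\label{sec:setup}

The plant is $\vec{x}_{t+1}=f(\vec{x}_t,\vec{u}_t)$, with $\vec{x}_t\in\R^{n_x}$, $\vec{u}_t\in\R^{n_u}$, and target
equilibrium $f(\vec{0},\vec{0})=\vec{0}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for
the least singular value, and $\rho$ for the spectral radius.

\textbf{State-retaining model.} An encoder $\Psi:\R^{n_x}\to\R^{N-n_x}$ defines the lifting
$\Phi(\vec{x})=[\vec{x};\,\Psi(\vec{x})-\Psi(\vec{0})]\in\R^N$. With $\mat{C}=[\mat{I}_{n_x}\ \ \mat{0}]$, we have
\begin{align}\label{eq:retain}
  \Phi(\vec{0})=\vec{0},\qquad \mat{C}\Phi(\vec{x})=\vec{x},\qquad \|\vec{x}\|\le\|\Phi(\vec{x})\|.
\end{align}
From a latent state $\vec{z}$ and input $\vec{u}$, the model predicts $\mat{A}\vec{z}+\mat{B}\vec{u}$.

\textbf{The two loops.} Fix any gain $\mat{K}$, for example the LQR gain of the model. The latent loop has matrix
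$\Acl=\mat{A}-\mat{B}\mat{K}$. Wherever the input limits are inactive, the deployed loop and its one-step prediction error
are
\begin{align}\label{eq:loop}
  \vec{x}_{t+1}=g(\vec{x}_t):=f\bigl(\vec{x}_t,-\mat{K}\Phi(\vec{x}_t)\bigr),\qquad
  e(\vec{x}):=\Phi(g(\vec{x}))-\Acl\Phi(\vec{x}).
\end{align}
The target is \emph{locally exponentially stable} if there are $\beta>0$ and $\gamma\in(0,1)$ such that
$\|\vec{x}_t\|\le\beta\gamma^t\|\vec{x}_0\|$ for all $t\ge0$ and all sufficiently small $\vec{x}_0$.

\textbf{Error Jacobian and margin.} If $f$ and $\Phi$ are differentiable at the target, set $\mat{J}=D\Phi(\vec{0})$ and
$\mat{F}=Dg(\vec{0})$. Then $\mat{C}\mat{J}=\mat{I}$, and the chain rule gives
\begin{align}\label{eq:ecal}
  e(\vec{x})=\Ecal\vec{x}+o(\|\vec{x}\|),\qquad \Ecal:=\mat{J}\mat{F}-\Acl\mat{J}.
\end{align}
The complex stability radius of a Schur matrix $\mat{M}$ is
$d_1(\mat{M})=\min_{|s|=1}\sigma_{\min}(s\mat{I}-\mat{M})$. We use only this formula. The minimum is positive because
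$s\mat{I}-\mat{M}$ is invertible on the unit circle.

\section{Why Does the Nominal Certificate Transfer?}\label{sec:main}

We first state the theorem in full and then give the two steps that prove its stability claims.

\begin{theorem}[Certificate transfer; \citealp{abuduweili2026}]\label{thm:transfer}
In the setting of Section~\ref{sec:setup}, let $f$ and $\Phi$ be differentiable at the target, and let the input limits be
inactive near it. Then $\sigma_{\min}(\lambda\mat{I}-\Acl)\le\|\Ecal\|$ for all eigenvalues $\lambda$ of $\mat{F}$.
Moreover:
\begin{enumerate}
\item[(a)] If $\Ecal=\mat{0}$, the spectrum of $\mat{F}$ is contained in that of $\Acl$. Hence
$\rho(\mat{F})\le\rho(\Acl)$, and the target is locally exponentially stable when $\Acl$ is Schur.
\item[(b)] The target is locally exponentially stable whenever $\Acl$ is Schur and $\|\Ecal\|<d_1(\Acl)$.
\end{enumerate}
\end{theorem}

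The spectral claims follow by applying $\Ecal$ to an eigenvector. The stability claim in (a) is a special case of (b),
since $d_1(\Acl)>0$. The work therefore lies in (b).

\subsection{From the Margin to Geometric Decay}

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\mat{M}\in\R^{N\times N}$ be Schur. For every $T\ge0$ and all $\vec{z}_0,\dots,\vec{z}_T\in\R^N$,
\begin{align}\label{eq:energy}
  d_1(\mat{M})^2\sum_{t=0}^{T}\|\vec{z}_t\|^2\;\le\;\|\vec{z}_0\|^2+\sum_{t=0}^{T-1}\|\vec{z}_{t+1}-\mat{M}\vec{z}_t\|^2 .
\end{align}
In particular, the case $T=0$ gives $d_1(\mat{M})\le1$.
\end{lemma}

The energy of a sequence, that is, its sum of squared norms, is controlled by its starting point and its prediction
errors. The sequence is arbitrary, so it may come from the nonlinear plant. If each error is at most
$\varepsilon\|\vec{z}_t\|$ with $\varepsilon<d_1(\mat{M})$, the left side absorbs the last sum.

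\begin{proposition}[Decay under a proportional error bound]\label{prop:decay}
Let $\Phi$ satisfy \eqref{eq:retain}, let $\Acl$ be Schur, and let $0<\varepsilon<d_1(\Acl)$ and $r>0$. Suppose that on the
ball $\|\vec{x}\|\le r$ the input limits are inactive and $\|e(\vec{x})\|\le\varepsilon\|\vec{x}\|$. Put
$c=d_1(\Acl)^2-\varepsilon^2\in(0,1)$. Every deployed trajectory with $\|\Phi(\vec{x}_0)\|^2\le c\,r^2$ stays in the ball
and satisfies
\begin{align}\label{eq:decay}
  \|\vec{x}_t\|^2\le\frac{(1-c)^t}{c}\,\|\Phi(\vec{x}_0)\|^2\qquad(t\ge0).
\end{align}
\end{proposition}

By \eqref{eq:ecal}, the error bound holds on a small ball for any $\varepsilon>\|\Ecal\|$, which leads to
Theorem~\ref{thm:transfer}(b). The proposition itself involves no derivative. It can therefore apply when the target lies
on an activation boundary of a ReLU encoder, where $\mat{F}$ need not exist (Appendix~\ref{app:example}).
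Appendix~\ref{app:core} contains the three proofs, and Appendix~\ref{app:remarks} compares them with the other routes.

\subsection{A Margin for the Physical Readout}

The error is bounded in terms of $\vec{x}=\mat{C}\vec{z}$, so it suffices to control the energy of those coordinates. The
same argument then gives the following refinement, which Theorem~\ref{thm:transfer} does not need.

\begin{corollary}[Readout margin]\label{cor:readout}
Under the standing assumptions of Theorem~\ref{thm:transfer}, part~(b) remains true with $d_1(\Acl)$ replaced by
\[
  d_C:=\Bigl(\max_{|s|=1}\bigl\|\mat{C}(s\mat{I}-\Acl)^{-1}\bigr\|\Bigr)^{-1}\;\ge\;d_1(\Acl).
\]
\end{corollary}

The number $d_C$ is a structured stability radius in the sense of \citet{hinrichsen1991}. It can be much larger than
$d_1(\Acl)$ when a slow latent mode does not affect the physical coordinates (Appendix~\ref{app:example}).

\section{Conclusion and Limitations}\label{sec:conclusion}

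For a state-retaining lifting, with differentiability at the target and inactive input limits nearby, certificate
transfer follows from one energy inequality for the encoded trajectory. The full margin $d_1(\Acl)$ is reached without
first proving that the plant's closed-loop Jacobian is Schur.

The simplification lies in what the proof depends on. The original argument takes fewer printed lines because it cites
its analytic steps, whereas ours proves its steps directly. The conditions remain sufficient only, and the constants in
\eqref{eq:decay} are not optimized. We do not revisit the other results of \citet{abuduweili2026}, which concern model
parameterization, offline certificates, and terminal sets.

\begin{thebibliography}{99}

\bibitem[Abuduweili and Liu(2026)]{abuduweili2026}
A.~Abuduweili and C.~Liu.
Making Koopman control guarantees hold on robots.
\emph{arXiv preprint arXiv:2611.20402}, 2026.

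\bibitem[Datko(1970)]{datko1970}
R.~Datko.
Extending a theorem of A.~M.~Liapunov to Hilbert space.
\emph{Journal of Mathematical Analysis and Applications}, 32:610--616, 1970.

\bibitem[Desoer and Vidyasagar(1975)]{desoer1975}
C.~A. Desoer and M.~Vidyasagar.
\emph{Feedback Systems: Input-Output Properties}.
Academic Press, 1975.

\bibitem[Hinrichsen and Pritchard(1986)]{hinrichsen1986}
D.~Hinrichsen and A.~J. Pritchard.
Stability radius for structured perturbations and the algebraic Riccati equation.
\emph{Systems \& Control Letters}, 8:105--113, 1986.

\bibitem[Hinrichsen and Son(1991)]{hinrichsen1991}
D.~Hinrichsen and N.~K. Son.
Stability radii of linear discrete-time systems and symplectic pencils.
\emph{International Journal of Robust and Nonlinear Control}, 1:79--91, 1991.

\bibitem[Jayawardhana et~al.(2011)]{jayawardhana2011}
B.~Jayawardhana, H.~Logemann, and E.~P. Ryan.
The circle criterion and input-to-state stability.
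\emph{IEEE Control Systems Magazine}, 31(4):32--67, 2011.

\bibitem[Kahan et~al.(1982)]{kahan1982}
W.~Kahan, B.~N. Parlett, and E.~Jiang.
Residual bounds on approximate eigensystems of nonnormal matrices.
\emph{SIAM Journal on Numerical Analysis}, 19:470--484, 1982.

\bibitem[Korda and Mezi\'c(2018)]{korda2018}
M.~Korda and I.~Mezi\'c.
Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control.
\emph{Automatica}, 93:149--160, 2018.

\bibitem[K{\"u}rk{\c{c}}{\"u} et~al.(2026)]{kurkcu2026}
B.~K{\"u}rk{\c{c}}{\"u}, C.~Phan, A.~Zecevic, and M.~Khanbaghi.
Model-based Koopman-Galerkin lifting for guaranteed H-infinity output feedback control of nonlinear systems.
\emph{arXiv preprint arXiv:2610.07299}, 2026.

\bibitem[Popov(1961)]{popov1961}
V.~M. Popov.
Absolute stability of nonlinear systems of automatic control.
\emph{Automation and Remote Control}, 22:857--875, 1961.

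\bibitem[Shang et~al.(2026)]{shang2026}
X.~Shang, J.~Cort\'es, and Y.~Zheng.
On the exponential stability of Koopman model predictive control.
In \emph{Learning for Dynamics and Control Conference}, PMLR 331, pages 1694--1712, 2026. arXiv:2511.02008.

\bibitem[Str{\"a}sser et~al.(2026)]{strasser2026}
R.~Str{\"a}sser, K.~Worthmann, I.~Mezi\'c, J.~Berberich, M.~Schaller, and F.~Allg{\"o}wer.
An overview of Koopman-based control: From error bounds to closed-loop guarantees.
\emph{Annual Reviews in Control}, 61:101035, 2026.

\bibitem[Zabczyk(1974)]{zabczyk1974}
J.~Zabczyk.
Remarks on the control of discrete-time distributed parameter systems.
\emph{SIAM Journal on Control}, 12:721--735, 1974.

\bibitem[Zames(1966)]{zames1966}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems, Parts I and II.
\emph{IEEE Transactions on Automatic Control}, 11:228--238 and 465--476, 1966.

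\end{thebibliography}

\appendix

\section{Two Scalar Examples}\label{app:example}

Both examples use the plant $f(x,u)=2x+u$ without input limits and the input matrix $\mat{B}=[1;\,0]$. The gains are chosen
by hand.

\textbf{A target on an activation boundary.} Let $x_+=\max(x,0)$, $\Phi(x)=[x;\,x_+]$, $\mat{A}=\mathrm{diag}(2,0)$, and
$\mat{K}=[2,\,-1/5]$. Then
\[
  \Acl=\begin{bmatrix}0&1/5\\0&0\end{bmatrix},\qquad g(x)=\frac{x_+}{5},\qquad
  e(x)=\begin{bmatrix}0\\x_+/5\end{bmatrix}.
\]
Neither $\mat{J}$ nor $\mat{F}$ exists. Since $d_1(\Acl)\ge1-\|\Acl\|=4/5$, Proposition~\ref{prop:decay} applies with
$\varepsilon=1/5$ and any $r>0$.

\textbf{A slow feature.} Let $\Phi(x)=[x;\,x^2]$, $\mat{A}=\mathrm{diag}(3/2,\,0.99)$, and $\mat{K}=[3/2,\,0]$. Then
$\Acl=\mathrm{diag}(0,\,0.99)$, $g(x)=x/2$, and $\Ecal=[1/2;\,0]$. Here $d_1(\Acl)=0.01$ and $d_C=1$, so
Corollary~\ref{cor:readout} applies although the test in Theorem~\ref{thm:transfer}(b) fails.

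\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proofs of the Energy Inequality, Decay, and Transfer}\label{app:core}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Write $d=d_1(\mat{M})$. Extend the sequence by $\vec{z}_{t+1}=\mat{M}\vec{z}_t$ for $t\ge T$. For $n\ge T$, set
$\vec{p}(s)=\sum_{t=0}^{n}\vec{z}_t\,s^{-t-1}$. Collecting powers of $s$ gives
\[
  (s\mat{I}-\mat{M})\vec{p}(s)
  =\vec{z}_0+\sum_{t=0}^{T-1}(\vec{z}_{t+1}-\mat{M}\vec{z}_t)\,s^{-t-1}-\mat{M}\vec{z}_n\,s^{-n-1}.
\]
By the definition of $d$, we have $d^2\|\vec{p}(s)\|^2\le\|(s\mat{I}-\mat{M})\vec{p}(s)\|^2$ for $|s|=1$. Expand both
squares and average over the unit circle. Every nonzero power of $s$ has mean zero, so the cross terms vanish and
\[
  d^2\sum_{t=0}^{n}\|\vec{z}_t\|^2
  \le\|\vec{z}_0\|^2+\sum_{t=0}^{T-1}\|\vec{z}_{t+1}-\mat{M}\vec{z}_t\|^2+\|\mat{M}\vec{z}_n\|^2 .
\]
Drop the terms with $t>T$ on the left and let $n\to\infty$. Since $\mat{M}$ is Schur,
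$\mat{M}\vec{z}_n=\mat{M}^{n+1-T}\vec{z}_T\to\vec{0}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Let $\vec{z}_t=\Phi(\vec{x}_t)$. Whenever $\|\vec{x}_t\|\le r$, equations \eqref{eq:loop} and \eqref{eq:retain} give
$\|\vec{z}_{t+1}-\Acl\vec{z}_t\|=\|e(\vec{x}_t)\|\le\varepsilon\|\vec{z}_t\|$. Thus, if $\|\vec{x}_t\|\le r$ for all $t<T$,
Lemma~\ref{lem:energy} applied to $\vec{z}_k,\dots,\vec{z}_T$ yields
\begin{align}\label{eq:absorb}
  c\sum_{t=k}^{T}\|\vec{z}_t\|^2\le\|\vec{z}_k\|^2\qquad(0\le k\le T).
\end{align}
Taking $k=0$ gives $\|\vec{x}_T\|^2\le\|\vec{z}_T\|^2\le\|\vec{z}_0\|^2/c\le r^2$. By induction from $T=0$, where the
hypothesis is empty, the trajectory never leaves the ball and \eqref{eq:absorb} holds for every $T$.

The tails $V_k=\sum_{t\ge k}\|\vec{z}_t\|^2$ are therefore finite and satisfy $cV_k\le\|\vec{z}_k\|^2=V_k-V_{k+1}$. Hence
$V_{k+1}\le(1-c)V_k$, and
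\[
  \|\vec{x}_t\|^2\le V_t\le(1-c)^tV_0\le(1-c)^t\,\|\vec{z}_0\|^2/c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
For (b), choose $\varepsilon$ with $\|\Ecal\|<\varepsilon<d_1(\Acl)$. By \eqref{eq:ecal} and differentiability of $\Phi$ at
$\vec{0}$, there are $r>0$ and $L\ge1$ such that, for $\|\vec{x}\|\le r$, the input limits are inactive and
\begin{align}\label{eq:local}
  \|e(\vec{x})\|\le\varepsilon\|\vec{x}\|,\qquad\|\Phi(\vec{x})\|\le L\|\vec{x}\|.
\end{align}
Proposition~\ref{prop:decay} then gives $\|\vec{x}_t\|\le(L/\sqrt{c})\,(1-c)^{t/2}\|\vec{x}_0\|$ whenever
$\|\vec{x}_0\|\le\sqrt{c}\,r/L$. This proves (b), and the case $\Ecal=\mat{0}$ proves the stability claim in (a).

For the spectral claims we follow \citet{abuduweili2026}. Let $\vec{v}$ be a complex unit eigenvector of $\mat{F}$ with
eigenvalue $\lambda$. Its image $\mat{J}\vec{v}$ has $\vec{v}$ as its first block, so $\|\mat{J}\vec{v}\|\ge1$ and
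\[
  \sigma_{\min}(\lambda\mat{I}-\Acl)\le\|(\lambda\mat{I}-\Acl)\mat{J}\vec{v}\|=\|\Ecal\vec{v}\|\le\|\Ecal\|.
\]
When $\Ecal=\mat{0}$, this makes $\lambda\mat{I}-\Acl$ singular, which proves the rest of (a).
\end{proof}

\subsection{Proof of the Readout Margin}

\begin{proof}[Proof of Corollary~\ref{cor:readout}]
Since $\|\mat{C}\|=1$, we have $d_C\ge d_1(\Acl)$. By definition,
$d_C\|\mat{C}\vec{w}\|\le\|(s\mat{I}-\Acl)\vec{w}\|$ for $|s|=1$ and $\vec{w}\in\mathbb{C}^N$. Using this bound for
$\vec{w}=\vec{p}(s)$ in the proof of Lemma~\ref{lem:energy} gives \eqref{eq:energy} for $\mat{M}=\Acl$ with left side
$d_C^2\sum_{t=0}^{T}\|\mat{C}\vec{z}_t\|^2$. The case $T=0$ shows that $d_C\le1$.

Choose $\|\Ecal\|<\varepsilon<d_C$, take $r$ and $L$ as in \eqref{eq:local}, and put
$c'=(d_C^2-\varepsilon^2)/L^2\in(0,1)$. Let $\|\vec{x}_0\|^2\le c'r^2$, so that $\vec{x}_0$ lies in the ball of radius $r$.
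If $\|\vec{x}_t\|\le r$ for all $t<T$, the modified inequality with $\vec{z}_t=\Phi(\vec{x}_t)$ and \eqref{eq:local} give
\[
  c'\sum_{t=k}^{T}\|\vec{x}_t\|^2\le\|\vec{x}_k\|^2\qquad(0\le k<T).
\]
The induction and tail argument following \eqref{eq:absorb}, with $\vec{x}_t$ in place of $\vec{z}_t$, now yield
$\|\vec{x}_t\|^2\le(1-c')^t\|\vec{x}_0\|^2/c'$.
\end{proof}

\subsection{Remarks on the Proofs}\label{app:remarks}

\paragraph{Comparison with other routes.}
Table~\ref{tab:routes} compares our proof with the original one and with two others that can be assembled from standard
results. The first of these starts from $(\Acl+\Ecal\mat{C})\mat{J}=\mat{J}\mat{F}$, a backward-error identity of the kind
used by \citet{kahan1982}, and follows the eigenvalues of $\Acl+\tau\Ecal\mat{C}$ for $0\le\tau\le1$.
\citet{abuduweili2026} use such a path for their offline certificate. The second obtains a quadratic Lyapunov function from
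the bounded-real lemma or a Riccati equation~\citep{hinrichsen1991}. In all three, a general theorem converts the margin
into a property of matrices, and a separate stability theorem converts that property into a statement about trajectories.
Lemma~\ref{lem:energy} is already a statement about trajectories.

\begin{table}[ht]
\caption{\textbf{Results invoked by each route to Theorem~\ref{thm:transfer}(b).}}
\label{tab:routes}
\centering\small
\begin{tabular}{@{}p{0.2\linewidth}p{0.41\linewidth}p{0.31\linewidth}@{}}
\toprule
Route & To use the margin & To reach the nonlinear loop\\
\midrule
Original proof & Subharmonicity of the resolvent norm; maximum principle on an exterior domain & Lyapunov's indirect method\\
Eigenvalue path & Continuity of eigenvalues & Lyapunov's indirect method\\
Riccati equation & Bounded-real lemma & Lyapunov's direct method\\
\midrule
This note & Nonzero powers of $s$ have mean zero; $\mat{M}^n\to\mat{0}$ for Schur $\mat{M}$ & None\\
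\bottomrule
\end{tabular}
\end{table}

\paragraph{No new prerequisite.}
Both facts in the last row are elementary special cases of what the original proof relies on. The first is the mean-value
property for monomials, and the mean-value property is what makes the resolvent norm subharmonic. The second is the
indirect method for a linear map.

\paragraph{Why the unit circle suffices.}
A singular-value bound on the unit circle does not reveal on which side of the circle the eigenvalues lie. Every proof
must therefore use the Schur property of $\Acl$ somewhere else. The original proof uses it to make the resolvent
holomorphic outside the disc. Ours uses it to remove the single boundary term $\|\mat{M}\vec{z}_n\|^2$.

\end{document}
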